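\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\err}{err}

\title{Minimal dimension of randomised signature generators\\ for time series modelling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomised signature generator of Biagini, Gonon and Walter produces a $d$-dimensional time series of length $T$ from a $D$-dimensional reservoir, which starts from a learned distribution and is driven by Brownian noise. We determine how small $D$ can be when the initial distribution is unrestricted. For Tanh, Sigmoid, ReLU and every other activation function definable in an o-minimal structure, the generator is universal if and only if $D\ge Td$. This holds for any fixed number of Brownian motions, with frozen or trained hidden weights, and i.i.d.\ targets already force the threshold. More precisely, if an integrable law with a density is rounded to ticks of size $h$, the Wasserstein error for the $\ell^1$ cost is at least $(Td-D-o(1))h/4$ as $h\to0$ with all dimensions fixed. The constant is optimal for $d\le D<Td$. We also give nearly matching bounds on the number of scenarios that a frozen Tanh or Sigmoid reservoir can reproduce when $d$ divides $D$. Finally, we construct a smooth, bounded, increasing activation function for which $D=d$ almost surely suffices for every horizon.
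\end{abstract}

\section{Introduction}

In this work, we prove lower bounds on the dimension of generative models built on the randomised signature, and we give examples showing that these bounds are sharp. The randomised signature \cite{Cuchiero} is the state of a controlled system whose weights are sampled once and then frozen. Biagini, Gonon and Walter \cite{BGW} use it in two ways for the simulation of financial time series. As a feature map it defines their loss function. Driven by Brownian increments, and started from the output of a neural network, it is also their generator, a reservoir version of the neural SDEs of \cite{Kidger}.

The universality results in \cite{BGW} concern the feature map. Their proofs reserve $Td$ coordinates for storing a $d$-dimensional stream of length $T$, and on this basis the authors suggest that the dimension of the feature map should grow linearly with the horizon. They do not analyse which laws the generator can approximate. One might expect its dimension $D$ to be much less critical, since the generator receives new noise and has a new trainable readout at every step. In linear stochastic realisation theory \cite{LP}, for instance, the required state dimension reflects the dependence between past and future, and it does not grow with $T$ for independent observations.

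Several related questions have been studied. Further expressivity results for randomised signatures as features appear in \cite{Gluckstad,Piatti}. Universality of generators based on linear controlled differential equations is proved in \cite{Berndt}, for classes in which the hidden dimension is not fixed. For feedforward generators, one noise variable suffices if the network may grow \cite{BT,YLW}, and lower bounds for networks of a given size are obtained in \cite{BT} when the noise has smaller dimension than the output. Exact width thresholds for the approximation of functions are given in \cite{Park}. These lower bounds do not apply here. The total noise dimension may far exceed $Td$, so the generated law can have a density. Moreover, the initial law is arbitrary, so the model class is infinite dimensional.

We show that, for the usual activation functions, the generator is universal exactly when $D\ge Td$. At this dimension the initial state can hold the entire path, and the reservoir is not needed. The obstruction comes from a familiar property of financial data, namely that prices move in ticks. Rounding a law with a density to ticks of size $h$ moves each of the $Td$ coordinates by about $h/4$ on average. Theorem \ref{thm:tick} states that, as $h\to0$, the generator can save this cost in at most $D$ coordinates, however many Brownian motions it has. The bound applies to every integrable law with a density, and in particular to i.i.d.\ sequences. Proposition \ref{prop:sharp} shows that its constant is attained.

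Two further results complete the picture. Theorem \ref{thm:wild} shows that some tameness of the activation function is necessary: there is a smooth activation function satisfying the standing assumption of \cite{BGW} for which $D=d$ suffices for all $T$. Theorem \ref{thm:capacity} treats laws with finitely many scenarios. For frozen Tanh or Sigmoid reservoirs with $d\mid D$ and $D<Td$, the scenario capacity is almost surely the integer part of $(Td(D+1)+c)/(Td-D)$ for some $c\in[0,5]$.

Our proofs use o-minimal geometry \cite{vdD,vdDM}. The proof of Theorem \ref{thm:tick} combines van der Corput's first derivative estimate \cite{Stein} with an argument on almost critical values in the spirit of the quantitative Sard theorem \cite{YC}. Dimension counts for definable networks go back to Sontag \cite{Sontag}, and generic Jacobian ranks were used for memory capacity in \cite{MT}. The idea of storing countably many tasks in an activation function is taken from \cite{MP}. That tameness prevents this for standard activation functions in feedforward networks was shown in \cite{Yarotsky}. What is new here, to our knowledge, is the treatment of the driving noise together with a free initial law, and the resulting sharp constants.

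The bound in Theorem \ref{thm:tick} is asymptotic, and we do not estimate how small $h$ has to be in terms of the dimensions. We also note that the experiments in \cite{BGW} use $D=80$ and $Td=10$, and thus lie in the universal regime.

Section \ref{sec:model} defines the generator and proves two geometric lemmas. Section \ref{sec:tick} contains the lower bound and the examples showing its sharpness. Section \ref{sec:scenarios} is concerned with finitely many scenarios, and Section \ref{sec:cond} with the conditional generator.

\section{Randomised signature generator of a time series}\label{sec:model}

Fix $T\ge2$ and $d,D,n\in\mathbb N$, and set
\[
m:=Td,\qquad k:=n(T-1).
\]
We identify a path with a vector in $\R^m$, whose coordinates are ordered chronologically. Let $\mathcal P_1$ be the set of probability measures on $\R^m$ with finite first moment. We write $W_1$ for the Wasserstein-1 distance with cost $\|x-y\|_1$.

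Let $\sigma:\R\to\R$ be an activation function, applied componentwise. Let $Z=(Z_2,\dots,Z_T)\in\R^k$ consist of the unit time increments of an $n$-dimensional Brownian motion, and let $R_1$ be an $\R^D$-valued random vector independent of $Z$. The generator of \cite[Section 3]{BGW} is
\begin{equation}\label{eq:gen}
\begin{aligned}
R_t&=R_{t-1}+\sigma(\rho_1B_1R_{t-1}+\rho_2\lambda_1)+\rho_5\sum_{i=1}^n\sigma(\rho_3B_2^iR_{t-1}+\rho_4\lambda_2^i)Z_t^i, && t=2,\dots,T,\\
X_t&=A_tR_t+\beta_t, && t=1,\dots,T.
\end{aligned}
\end{equation}
The scalars $\rho_1,\dots,\rho_5$ and the readouts $A_t\in\R^{d\times D}$, $\beta_t\in\R^d$ are trainable. The \emph{hidden weights} $B_1,B_2^i\in\R^{D\times D}$ and $\lambda_1,\lambda_2^i\in\R^D$ are collected in a vector $w$. In \cite{BGW} they are sampled from an absolutely continuous distribution, so a statement for Lebesgue almost every $w$ holds almost surely.

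\begin{definition}[Generator classes]
The \emph{frozen class} $\G_w$ is the set of laws of $X=(X_1,\dots,X_T)$ obtained by varying the trainable parameters and the law of $R_1$. The \emph{trained class} is $\G:=\bigcup_w\G_w$. For either class $\mathcal C$ and $\mu\in\mathcal P_1$ we put
\[
\err(\mu,\mathcal C):=\inf_{\nu\in\mathcal C}W_1(\mu,\nu).
\]
We call $\mathcal C$ \emph{universal} if $\err(\mu,\mathcal C)=0$ for all $\mu\in\mathcal P_1$.
\end{definition}

\begin{remark}
In \cite{BGW}, the initial state is a neural network applied to a Gaussian vector. Allowing every initial law makes our lower bounds independent of that network. Conversely, networks of unrestricted size approximate every integrable initial law in $W_1$, see \cite{YLW}. The output in \cite{BGW} may also be projected onto a fixed ball. We omit this projection. The proofs of Theorems \ref{thm:tick} and \ref{thm:capacity}(i) are unchanged if it is included, because it is semialgebraic.
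\end{remark}

The following lemma records what the generator achieves without its reservoir.

\begin{lemma}\label{lem:affine}
For every $\sigma$ and $w$, the class $\G_w$ contains all laws carried by an affine subspace of $\R^m$ of dimension at most $D$.
\end{lemma}

\begin{proof}
For $\rho_1=\dots=\rho_5=0$ we have $R_t=R_1+(t-1)\sigma(0)$. The readouts then make $X$ an arbitrary affine function of $R_1$.
\end{proof}

\subsection{Tameness properties}

An o-minimal structure on the real field is a collection of subsets of the spaces $\R^p$, called \emph{definable}, with the following properties. It contains the semialgebraic sets, it is closed under Boolean operations, products and projections, and its subsets of $\R$ are finite unions of points and intervals. A map is definable if its graph is. A family of sets $(S_a)_a$, indexed by a finite dimensional parameter, is definable if $\{(a,x):x\in S_a\}$ is. The same convention applies to families of maps. Sets described from definable sets by first-order formulas are definable. This covers closures, boundaries, derivatives and the set of points near which a map is $C^2$.

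\begin{assumption}\label{ass:tame}
The activation function $\sigma$ is definable in an o-minimal structure on the real field.
\end{assumption}

By Wilkie's theorem \cite{Wilkie}, the exponential function is definable in such a structure. Hence the Tanh, Sigmoid, shifted Sigmoid, ReLU and softplus functions satisfy Assumption \ref{ass:tame}. Under this assumption, \eqref{eq:gen} takes the form
\begin{equation}\label{eq:F}
X=F(\theta,R_1,Z),\qquad F:\R^P\times\R^D\times\R^k\to\R^m\ \text{ definable}.
\end{equation}
For $\G_w$, the vector $\theta$ has $P=m(D+1)+5$ entries. For $\G$, it also contains $w$. Our lower bounds use nothing about the generator except \eqref{eq:F}.

We rely on the following standard facts, see \cite{vdD,vdDM}.
\begin{itemize}
\item[(F1)] Definable sets are Borel. Their dimension does not increase under definable maps or under taking closures, and the dimension of a finite union is the largest of the dimensions. A definable subset of $\R^p$ of dimension less than $p$ is a Lebesgue null set. The boundary of any definable subset of $\R^p$ has dimension less than $p$.
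\item[(F2)] In a definable family of sets, the number of connected components is uniformly bounded.
\item[(F3)] A definable function on $\R^p$ is $C^2$ outside a closed definable set of dimension less than $p$.
\end{itemize}

The first lemma is a well-known tube estimate, compare \cite{YC}. We include its short proof.

\begin{lemma}\label{lem:tube}
Let $(S_a)_a$ be a definable family of subsets of $[-M,M]^p$, each of dimension less than $p$. Then there is a constant $C$ such that $\vol(S_a+[-s,s]^p)\le Cs$ for all $a$ and all $s\in(0,1]$.
\end{lemma}

\begin{proof}
Put $S^0:=S_a$ and $S^i:=S^{i-1}+[-s,s]e_i$ for $i=1,\dots,p$. These sets form definable families in $(a,s)$. By (F2), every line parallel to $e_i$ meets $S^{i-1}$ in at most $C_0$ points and intervals, where $C_0$ does not depend on $a$, $s$ or the line. Passing to $S^i$ adds length at most $2sC_0$ on each such line. Thus $\vol(S^i)\le\vol(S^{i-1})+2sC_0(2M+2)^{p-1}$. Since $\vol(S^0)=0$, the claim follows.
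\end{proof}

The second lemma says that a definable function of the noise cannot favour the tick grid in regions where its gradient is much larger than the tick size.

\begin{lemma}\label{lem:osc}
Let $(g_a)_a$ be a definable family of functions $\R^k\to\R$ and let $M>0$. Denote by $E_{a,\delta}$ the set of all $z\in(-M,M)^k$ such that $g_a$ is $C^2$ near $z$ and $\|\nabla g_a(z)\|_\infty>\delta$. Then there is a constant $C$ such that, for all $a$ and all $h,\delta>0$,
\[
\Big|\E\Big[\Big(\dist\big(g_a(Z)/h,\Z\big)-\tfrac14\Big)\mathbf 1_{\{Z\in E_{a,\delta}\}}\Big]\Big|\le C\,\frac h\delta .
\]
\end{lemma}

\begin{proof}
The function $\varphi:=\dist(\cdot,\Z)-\frac14$ is continuous and periodic with mean zero, so it has a bounded primitive $\Phi$. Split $E_{a,\delta}$ into $2k$ definable pieces, according to the first index $i$ with $|\partial_ig_a|>\delta$ and to whether $\partial_i^2g_a\ge0$. By (F2), a piece with index $i$ meets each line parallel to $e_i$ in a uniformly bounded number of points and intervals.

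Let $I$ be one of these intervals. Denote by $u$ and $\gamma$ the restrictions to $I$ of $g_a$ and of the density of $Z$. Then $u'$ is continuous and monotone with $|u'|>\delta$. Hence $1/u'$ is monotone and bounded by $1/\delta$ in absolute value, and both the supremum norm and the total variation of $\gamma/u'$ are at most $C_1/\delta$. Integration by parts gives
\[
\Big|\int_I\varphi(u/h)\,\gamma\Big|=h\,\Big|\int_I\big(\Phi(u/h)\big)'\,\frac{\gamma}{u'}\Big|\le 3C_1\|\Phi\|_\infty\frac h\delta .
\]
It remains to sum over the intervals and pieces, and to integrate over the other $k-1$ coordinates, which range in $(-M,M)$.
\end{proof}

\section{Generation of tick-valued time series}\label{sec:tick}

For $h>0$, let $[x]_h$ be obtained by rounding each coordinate of $x$ to a nearest multiple of $h$. If $Y$ has law $\mu$, we write $\mu_h$ for the law of $[Y]_h$. When a real random variable $V$ has a density, the Riemann--Lebesgue lemma shows that $V/h$ modulo one converges in law to the uniform distribution. Therefore
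\begin{equation}\label{eq:round}
\E|V-[V]_h|=(1+o(1))\,h/4\qquad\text{as }h\to0 .
\end{equation}
In particular, $W_1(\mu,\mu_h)=(m+o(1))h/4$ for every $\mu\in\mathcal P_1$ with a density. This is the error of a model that knows $\mu$ exactly and ignores the ticks.

\subsection{The lower bound}

\begin{theorem}\label{thm:tick}
Let $\sigma$ satisfy Assumption \ref{ass:tame}, and fix $T,d,D,n$ with $D<Td$. For every $\mu\in\mathcal P_1$ with a density,
\begin{equation}\label{eq:main}
\liminf_{h\to0}\ \frac{\err(\mu_h,\G)}{h}\ \ge\ \frac{Td-D}{4}.
\end{equation}
The same bound therefore holds for every frozen class $\G_w$.
\end{theorem}

\begin{proof}
Put $\delta:=\sqrt h$ and assume $\delta\le\frac12$. Let $X=F(\theta,R_1,Z)$ be as in \eqref{eq:F}, where $\theta$ and the law of $R_1$ may depend on $h$. We may assume that
\begin{equation}\label{eq:close}
W_1(\Law(X),\mu_h)\le mh,
\end{equation}
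since all other generators satisfy the asserted bound. Fix $M>0$ and $s\in(0,1/k]$, and write $Q:=(-M,M)^k$. No constant below depends on $h$, on $\theta$ or on the law of $R_1$.

Let $z\in Q$ be a point near which $F_j(\theta,r,\cdot)$ is $C^2$. We call the coordinate $j$ \emph{fast} at $(r,z)$ if $\|\nabla_zF_j(\theta,r,z)\|_\infty>\delta$, and \emph{slow} otherwise. By (F3) and independence, almost surely on $\{Z\in Q\}$ each coordinate is either fast or slow at $(R_1,Z)$. We first show that each fast coordinate costs $h/4$. We then show that more than $D$ coordinates are rarely slow at the same time.

\emph{First part: fast coordinates.} In this proof, $X_j$ denotes the $j$-th scalar coordinate of $X$. The function $x\mapsto\sum_j\dist(x_j,h\Z)$ is $1$-Lipschitz for $\|\cdot\|_1$ and vanishes on the support of $\mu_h$. Conditioning on $R_1$ and applying Lemma \ref{lem:osc} with $a=(\theta,r)$, we obtain
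\begin{equation}\label{eq:fast}
\frac{W_1(\Law(X),\mu_h)}h\ \ge\ \sum_{j=1}^m\E\dist(X_j/h,\Z)\ \ge\ \frac14\,\E\big[\#\{j:\ j\text{ is fast at }(R_1,Z)\}\big]-C_M\delta .
\end{equation}

\emph{Second part: slow coordinates.} Fix $J\subseteq\{1,\dots,m\}$ with $|J|=D+1$. Let $N_r\subseteq Q$ be the set of all $z$ such that every $j\in J$ is slow at $(r,z)$. The boundaries $\partial N_r$ have dimension less than $k$, and they form a definable family in $(\theta,r,\delta)$. The density of $Z$ is bounded by one, so Lemma \ref{lem:tube} yields
\begin{equation}\label{eq:bdry}
\Prob\big(Z\in\partial N_{R_1}+[-s,s]^k\big)\le C_Ms .
\end{equation}

Suppose that $z\in N_r$ and $z\notin\partial N_r+[-s,s]^k$. The cube $z+[-s,s]^k$ is connected and does not meet $\partial N_r$, so it lies in $N_r$. It contains a point $c$ of the finite set $\Gamma:=s\Z^k\cap Q$. By the mean value theorem,
\[
\|F_J(\theta,r,z)-F_J(\theta,r,c)\|_\infty\le ks\delta\le\delta .
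\]
Hence $F_J(\theta,r,z)\in S_\theta+[-\delta,\delta]^{D+1}$, where
\[
S_\theta:=\bigcup_{c\in\Gamma}F_J(\theta,\R^D,c)\subseteq\R^{D+1}.
\]
The sets $S_\theta$ form a definable family. They have dimension at most $D$ by (F1), and they do not depend on $r$.

By \eqref{eq:close} and $W_1(\mu,\mu_h)\le mh/2$, there is a coupling of $X$ with $Y\sim\mu$ such that $\E\|X-Y\|_1\le2mh$. Markov's inequality gives $\Prob(\|X-Y\|_\infty>\delta)\le2m\delta$. With $S'_\theta:=S_\theta\cap[-M-1,M+1]^{D+1}$, it follows that
\[
\Prob\big(X_J\in S_\theta+[-\delta,\delta]^{D+1}\big)\le 2m\delta+\Prob(\|Y\|_\infty>M)+\Prob\big(Y_J\in S_\theta'+[-2\delta,2\delta]^{D+1}\big).
\]
By Lemma \ref{lem:tube}, the set in the last term has volume at most $C_{M,s}\delta$. Since $Y_J$ has a fixed density, that term tends to zero as $h\to0$, uniformly in $\theta$. Together with \eqref{eq:bdry}, this gives
\begin{equation}\label{eq:slow}
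\Prob\big(\text{every }j\in J\text{ is slow at }(R_1,Z)\big)\le C_Ms+\Prob(\|Y\|_\infty>M)+o(1),
\end{equation}
uniformly over all generators satisfying \eqref{eq:close}.

\emph{Conclusion.} Almost surely, if $Z\in Q$ and no $D+1$ coordinates are slow, then at least $m-D$ coordinates are fast. We sum \eqref{eq:slow} over $J$ and insert the result into \eqref{eq:fast}. The left-hand side of \eqref{eq:main} is therefore at least
\[
\frac{m-D}4\Big(1-\Prob(Z\notin Q)-\binom m{D+1}\big(C_Ms+\Prob(\|Y\|_\infty>M)\big)\Big).
\]
Letting first $s\to0$ and then $M\to\infty$ completes the proof.
\end{proof}

We can now identify the minimal dimension of a universal generator.

\begin{corollary}\label{cor:threshold}
Let $\sigma$ satisfy Assumption \ref{ass:tame}. For every $n$ and every choice of hidden weights $w$, the following are equivalent.
\begin{itemize}
\item[(i)] The frozen class $\G_w$ is universal.
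\item[(ii)] The trained class $\G$ is universal.
\item[(iii)] We have $\err(\eta^{\otimes m},\G)=0$ for every law $\eta$ on $\R$ with a smooth density supported in $[0,1]$.
\item[(iv)] $D\ge Td$.
\end{itemize}
\end{corollary}

\begin{proof}
Lemma \ref{lem:affine} shows that (iv) implies (i). Clearly (i) implies (ii), and (ii) implies (iii). Assume (iii), and let $\mu$ be uniform on $[\frac13,\frac23]^m$. For small $h$, the law $\mu_h$ is the $m$-fold product of a finitely supported law on $(0,1)$. By mollification it is a $W_1$-limit of laws as in (iii). Thus $\err(\mu_h,\G)=0$ for all small $h$, and Theorem \ref{thm:tick} gives (iv).
\end{proof}

\begin{remark}
Since only \eqref{eq:F} was used, Theorem \ref{thm:tick} also holds for discretised neural SDEs and for LSTM generators of any fixed size with definable activation functions. In these cases, $D$ is the dimension of the input whose law may be chosen freely.
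\end{remark}

\subsection{Sharpness of the constant}

To attain \eqref{eq:main}, we round $D$ coordinates in the initial state. The next lemma shows that this has a negligible effect on the remaining coordinates.

\begin{lemma}\label{lem:upper}
Let $U\in\R^D$ and $\zeta\in\R^{m-D}$ be independent non-degenerate Gaussian vectors, let $H$ be a matrix, and let $\mu$ be the law of $(U,HU+\zeta)$. Then the law $\nu^h$ of $([U]_h,H[U]_h+\zeta)$ satisfies
\[
W_1(\nu^h,\mu_h)\le(m-D+o(1))\,h/4 .
\]
\end{lemma}

\begin{proof}
Let $\tilde\nu^h$ be the law of $([U]_h,HU+\zeta)$. By \eqref{eq:round}, $W_1(\tilde\nu^h,\mu_h)\le(m-D+o(1))h/4$. It remains to show that $W_1(\nu^h,\tilde\nu^h)=o(h)$.

For a $1$-Lipschitz function $\phi$, put $\psi(u,y):=\E\phi(u,Hy+\zeta)$. By Gaussian smoothing, the first and second derivatives of $\psi$ in $y$ are bounded uniformly in $\phi$ and $u$. Taylor's formula gives
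\[
\big|\E[\psi([U]_h,U)-\psi([U]_h,[U]_h)]\big|\le C\,\E\big\|\E\big[U-[U]_h\,\big|\,[U]_h\big]\big\|_1+Ch^2 .
\]
Let $p$ be the density of $U$, and let $p_h$ be the function obtained by averaging $p$ over each rounding cell. The function $y-[y]_h$ integrates to zero on each cell. Hence the expectation on the right is at most $Dh\|p-p_h\|_{L^1}=o(h)$. The claim follows from Kantorovich--Rubinstein duality.
\end{proof}

\begin{proposition}\label{prop:sharp}
Let $d\le D<Td$.
\begin{itemize}
\item[(i)] Let $\sigma$ satisfy Assumption \ref{ass:tame}. Suppose that, for some $\rho_4$, the matrix $\Lambda$ with columns $\sigma(\rho_4\lambda_2^i)$, $i=1,\dots,n$, has rank $d$. Then there is a non-degenerate Gaussian law $\mu$ with
\[
\lim_{h\to0}\err(\mu_h,\G_w)/h=(Td-D)/4 .
\]
\item[(ii)] Let $\sigma=\tanh$, $n\ge d$ and $D=pd$ with $p\in\mathbb N$. Let $\mu$ be the law of the first $T$ values of a centred Gaussian autoregressive process in $\R^d$ of order at most $p$, with non-degenerate initial values and innovations. Then
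\[
\lim_{h\to0}\err(\mu_h,\G)/h=(Td-D)/4 .
\]
\end{itemize}
\end{proposition}

The rank condition in (i) holds for almost every $w$ if $n=d$ and $\sigma$ is the Tanh or Sigmoid function. Part (ii) includes Gaussian white noise and the Gaussian random walk.

\begin{proof}
By Theorem \ref{thm:tick}, only the upper bounds need to be proved.

(i) Set $\rho_1=\rho_2=\rho_3=0$ and $\rho_5=1$. Choose an invertible matrix $O$ such that $O\Lambda\Lambda^\top O^\top=\mathrm{diag}(I_d,0)$. Then
\[
O\big(R_t-(t-1)\sigma(0)\big)=OR_1+(\tilde W_{t-1},0)
\]
for a standard Gaussian random walk $\tilde W$ in $\R^d$ with $\tilde W_0=0$. For $j\le D$, let the $j$-th scalar coordinate of the path read the $j$-th entry of this vector. This gives $(OR_1)_j$, because the coordinates $j\le d$ belong to time one. Let every later coordinate $X_t^i$ read the $i$-th entry, which gives $(OR_1)_i+\tilde W^i_{t-1}$ with $t\ge2$. Thus $X=(OR_1,HOR_1+\zeta)$ for a matrix $H$ and a non-degenerate Gaussian vector $\zeta$. Let $U$ be standard Gaussian, take $OR_1=[U]_h$ and apply Lemma \ref{lem:upper}.

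(ii) Let $(Y_t)_{t\ge1}$ be the autoregressive process, and put $V_t:=(Y_t,\dots,Y_{t+p-1})\in\R^D$. After shifting the index of the innovations, we have $V_t=KV_{t-1}+\Lambda' Z_t$ for some matrices $K$ and $\Lambda'$. The law $\mu$ has the form required in Lemma \ref{lem:upper}, with $U=V_1$.

Take $B_1=K-I$, $\rho_1=\rho_4=1$, $\rho_2=\rho_3=0$ and $R_1=\varepsilon[U]_h$. Choose $\lambda_2^i$ and $\rho_5$ such that $\rho_5\tanh(\lambda_2^i)=\varepsilon\Lambda' e_i$. Let $X_t$ be the first block of $R_t/\varepsilon$. We have $|\tanh x|\le|x|$ and $\tanh'(0)=1$. By induction on $t$ and dominated convergence, $R_t/\varepsilon$ converges in $L^1$, as $\varepsilon\to0$, to the solution of the linear recursion started at $[U]_h$. Hence $\err(\nu^h,\G)=0$, and Lemma \ref{lem:upper} applies.
\end{proof}

\subsection{A universal generator of dimension $d$}

The universality results of \cite{BGW} assume that $\sigma$ is continuous, bounded, injective and non-polynomial with $\sigma(0)=0$. These conditions cannot replace Assumption \ref{ass:tame}, even for smooth $\sigma$. The dimension in the next theorem is the smallest possible, since for $D<d$ the vector $X_1$ lies in a hyperplane.

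\begin{theorem}\label{thm:wild}
There is a bounded, strictly increasing function $\sigma\in C^\infty(\R)$ with $\sigma(0)=0$ such that, for all $d,n,T$ and $D=d$, the frozen class $\G_w$ is universal for almost every $w$.
\end{theorem}

\begin{proof}
We set $\rho_2=\rho_5=0$ and write $B:=B_1$. Let $\mathcal B_d$ be the set of matrices $B\in\R^{d\times d}$ with the following two properties. The first column of $B$ has no zero entry. For each $\rho\in\{-1,1\}$, all rows of all the matrices $B(I+\rho B)^t$, $t\ge0$, are non-zero and pairwise distinct. Each of these countably many conditions fails only on a proper algebraic set, as the choice $\rho B=I$ shows for the second property. So $\mathcal B_d$ has full measure.

A \emph{task} consists of $d$, $T$, a rational $\varepsilon>0$ and finitely many rational paths $x^1,\dots,x^L$ such that, at each time $t$, the first components of $x^1_t,\dots,x_t^L$ are distinct. We say that $(g,B)$ \emph{solves} the task if there are a scalar $\rho_1$, readouts, and orbits $R^l_{t+1}=R^l_t+g(\rho_1BR_t^l)$ with $\|A_tR_t^l+\beta_t-x_t^l\|_1<\varepsilon$ for all $t$ and $l$. Laws carried by such sets of paths are dense in $\mathcal P_1$. It therefore suffices to find $\sigma$ such that $(\sigma,B)$ solves every task for every $B\in\mathcal B_d$. Rescaling $R$, $\rho_1$ and $A_t$ shows that $g$ and $c\,g(\cdot/b)$ solve the same tasks for all $b,c>0$.

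A \emph{pattern} is a smooth function $g$, bounded together with each of its derivatives, which vanishes on some interval $[-a,a]$ with $a>0$ and is strictly increasing on both sides of it.

\emph{First part: each task is solved by a pattern.} Fix a task and $B\in\mathcal B_d$, and put $\rho:=-\mathrm{sign}(B_{11})$. Let $v_1:=1$ and $v_j:=\tau B_{11}B_{j1}$ for $j\ge2$. For small $\tau>0$, every product $v_j(Bv)_j$ has the sign of $B_{11}$. Hence
\begin{equation}\label{eq:signs}
\rho(Bv)_j\ \text{ and }\ -v_j\ \text{ are non-zero and have the same sign},\qquad j=1,\dots,d.
\end{equation}
Let $\bar R_{t+1}=(I+\rho B)\bar R_t$. By the definition of $\mathcal B_d$, we can choose $\bar R_1$ such that the numbers $u_{t,j}:=(\rho B\bar R_t)_j$ with $t<T$ are non-zero and pairwise distinct. For an invertible matrix $N$ and $\kappa>0$, put
\[
R^l_t:=\bar R_t+\kappa^tNx_t^l .
\]
Affine readouts recover the paths $x^l$ exactly. The sequences $R^l$ are orbits with $\rho_1=\rho$ if $g$ maps
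\[
u_{t,j}+\kappa^t\rho\,(BNx_t^l)_j\qquad\text{to}\qquad u_{t,j}-\kappa^t(Nx_t^l-\kappa Nx^l_{t+1})_j
\]
for all $t<T$ and all $j,l$. Take $N$ close to $ve_1^\top$ and $\kappa$ small. For fixed $(t,j)$, the arguments and the values are then in the same strict order as $l$ varies, by \eqref{eq:signs} and the distinctness of the first components. Moreover, both are close to $u_{t,j}$. The whole assignment, together with $0\mapsto0$, is therefore strictly increasing on a finite set. It extends to a pattern $g$.

\emph{Second part: one function for all tasks.} By continuity, there are a neighbourhood $\mathcal U$ of $B$ and numbers $\eta>0$, $M>a$ such that $(\tilde g,\tilde B)$ solves the task whenever $\tilde B\in\mathcal U$ and $|\tilde g-g|\le\eta$ on $[-M,M]$. Countably many of these neighbourhoods cover $\mathcal B_d$, and there are countably many tasks. Enumerate the resulting data as $(g_q,a_q,M_q,\eta_q)$, $q\in\mathbb N$. Choose $b_q>0$ and then $c_q>0$ recursively such that
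\[
b_qM_q\le\min\Big\{\frac1q,\ \min_{i<q}b_ia_i\Big\},\qquad c_q\|g_q(\cdot/b_q)\|_{C^q}\le2^{-q}\min\Big\{1,\ \min_{i<q}c_i\eta_i\Big\}.
\]
Then $\sigma:=\sum_qc_q\,g_q(\cdot/b_q)$ is smooth and bounded with $\sigma(0)=0$. It is strictly increasing, because all terms are non-decreasing and $b_qa_q\to0$.

Let $|z|\le M_q$. At the point $b_qz$, the terms of index less than $q$ vanish, and those of index greater than $q$ contribute at most $c_q\eta_q$ in absolute value. Thus $|\sigma(b_qz)/c_q-g_q(z)|\le\eta_q$. By the scaling invariance, $(\sigma,B)$ solves every task for every $B\in\mathcal B_d$.
\end{proof}

\section{Generation of finitely many scenarios}\label{sec:scenarios}

We now assume $D<Td$ and ask how many prescribed paths a frozen generator can reproduce. By Lemma \ref{lem:affine}, any $D+1$ paths are possible. Our upper bound allows the parameters to diverge and the probabilities of the scenarios to be arbitrarily small.

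\begin{definition}[Scenario capacity]
A tuple $(x^1,\dots,x^L)\in(\R^m)^L$ is \emph{attainable} if some weak limit of laws in $\G_w$ has an atom at each $x^l$. The \emph{scenario capacity} $L^*$ is the supremum of all $L$ for which the attainable tuples do not form a Lebesgue null set.
\end{definition}

For the lower bound on $L^*$ we need the following lemma, in which $f^t$ denotes the $t$-th iterate of $f$.

\begin{lemma}\label{lem:indep}
Let $\sigma$ be the Tanh or Sigmoid function and let $f(r):=r+\sigma(r)$. Then the functions $f^0,f^1,f^2,\dots$ on $\R$ are algebraically independent.
\end{lemma}

\begin{proof}
The function $f$ is meromorphic on $\mathbb C$ with infinitely many poles. Finitely many iterates are holomorphic outside a closed countable set, whose complement is connected and contains $\R$. So polynomial relations between them extend to that complement.

Suppose that $f^0,\dots,f^t$ satisfy a non-trivial relation with $t$ minimal. Then $t\ge1$, and the coefficient $G$ of the highest power of $f^t$ is a polynomial in $f^0,\dots,f^{t-1}$ that does not vanish identically. Dividing the relation by this power shows that $G(z)=0$ whenever $f^{t-1}(z)$ is a pole of $f$. For $t=1$, the polynomial $G$ thus has infinitely many zeros, which is impossible.

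Let $t\ge2$. By Picard's theorem, the preimage of an infinite set under $f$ is infinite. Hence there is a point $z_0$ near which $f^0,\dots,f^{t-2}$ are holomorphic and at which $f^{t-1}$ has a pole. Then $G$ is meromorphic near $z_0$. But $f^{t-1}$ maps every neighbourhood of $z_0$ onto a neighbourhood of infinity, which contains poles of $f$. So the zeros of $G$ accumulate at $z_0$ and $G$ vanishes identically, a contradiction.
\end{proof}

\begin{theorem}\label{thm:capacity}
Let $D<Td$ and let $n$ be arbitrary.
\begin{itemize}
\item[(i)] If $\sigma$ satisfies Assumption \ref{ass:tame}, then for every $w$
\[
L^*\le\Big\lfloor\frac{Td(D+1)+5}{Td-D}\Big\rfloor .
\]
\item[(ii)] If $\sigma$ is the Tanh or Sigmoid function and $d$ divides $D$, then for almost every $w$
\[
L^*\ge\Big\lfloor\frac{Td(D+1)}{Td-D}\Big\rfloor .
\]
For this number of paths, a non-empty open set of tuples is reproduced exactly, with arbitrary probabilities and with $\rho_5=0$.
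\end{itemize}
\end{theorem}

\begin{proof}
(i) We use \eqref{eq:F} with $P=m(D+1)+5$. Let $L(m-D)>P$. For $\mathbf z=(z^1,\dots,z^L)\in(\R^k)^L$, let $S_{\mathbf z}$ be the closure of
\[
\big\{\big(F(\theta,r^1,z^1),\dots,F(\theta,r^L,z^L)\big):\ \theta\in\R^P,\ r^1,\dots,r^L\in\R^D\big\}.
\]
By (F1), $S_{\mathbf z}$ has dimension at most $P+LD<Lm$, so it is a null set. The family $(S_{\mathbf z})_{\mathbf z}$ is definable. By Fubini's theorem, the set $E(\mathbf x):=\{\mathbf z:\mathbf x\in S_{\mathbf z}\}$ is null for almost every tuple $\mathbf x$. It suffices to show that $E(\mathbf x)$ is not null when $\mathbf x$ is attainable.

Let $\nu_i\in\G_w$ converge weakly to a law that gives each $x^l$ mass greater than some $\alpha>0$. Fix $\varepsilon>0$. By the portmanteau theorem, some $\nu_i$ gives mass greater than $\alpha$ to the open $\varepsilon$-ball around each $x^l$. Let $\theta$ be its parameter. Conditioning on the initial state, we find $r^1,\dots,r^L$ with
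\[
\Prob\big(\|F(\theta,r^l,Z)-x^l\|_\infty<\varepsilon\big)>\alpha,\qquad l=1,\dots,L .
\]
Taking $L$ independent copies of $Z$, we see that $\{\mathbf z:\dist_\infty(\mathbf x,S_{\mathbf z})<\varepsilon\}$ has Gaussian measure at least $\alpha^L$. These sets decrease to $E(\mathbf x)$ as $\varepsilon\to0$. Hence $E(\mathbf x)$ has Gaussian measure at least $\alpha^L$.

(ii) Let $L:=\lfloor m(D+1)/(m-D)\rfloor$. Then $L\ge D+1$ and
\begin{equation}\label{eq:count}
T(L-D-1)\le LD/d .
\end{equation}
Set $\rho_1=1$ and $\rho_2=\rho_5=0$. Consider the map that sends initial states $r^1,\dots,r^L$ and readouts $(A_t,\beta_t)_t$ to the $L$ generated paths. We show that its differential is surjective at some point when $B_1=I$. The corresponding minor is analytic in $B_1$, so it is then non-zero for almost every $B_1$, and the image of the map contains an open set.

\emph{The differential.} Split the $D$ state coordinates into $d$ groups of size $D/d$, and let $i(j)$ be the group of coordinate $j$. Let the $i$-th row of every $A_t$ sum the coordinates in group $i$. We index the target space by triples $(l,t,i)$. For $B_1=I$, each state coordinate evolves separately under the map $f$ of Lemma \ref{lem:indep}. Moreover, $\sigma'=\chi(\sigma)$ for a quadratic polynomial $\chi$. Writing $\tau^l_{t,j}:=\sigma(R^l_{t,j})$, we get
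\[
R^l_{t,j}=r^l_j+\sum_{s<t}\tau^l_{s,j},\qquad G^l_{t,j}:=\frac{\partial R^l_{t,j}}{\partial r^l_j}=\prod_{s<t}\big(1+\chi(\tau^l_{s,j})\big).
\]
The Jacobian matrix has two kinds of columns:
\begin{itemize}
\item[(a)] for each $(l,j)$, the vector $(G^l_{t,j})_{t\le T}$, placed at the positions $(l,\cdot,i(j))$;
\item[(b)] for each $(t,i)$, the vector $(1)_{l\le L}$ and the vectors $(R^l_{t,j})_{l\le L}$ with $j\le D$, placed at the positions $(\cdot,t,i)$.
\end{itemize}
Its minors are polynomials in the numbers $r^l_j$ and $\tau^l_{s,j}$. By Lemma \ref{lem:indep}, and because different pairs $(l,j)$ involve different variables, these numbers are algebraically independent as functions of the initial states. It therefore suffices to obtain full rank for some freely chosen complex values of $r^l_j$ and $\tau^l_{s,j}$.

\emph{A limiting matrix.} Let $y^1,\dots,y^L\in\R^D$ be such that any $D+1$ of them are affinely independent. For each group $i$, list the $LD/d$ pairs $(l,j)$ with $i(j)=i$ so that $l$ runs cyclically through $1,\dots,L$. By \eqref{eq:count}, we can assign consecutive runs of $L-D-1$ pairs to the times $1,\dots,T$. The remaining pairs are assigned arbitrarily. Denote by $t(l,j)$ the time assigned to $(l,j)$.

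Consider the matrix in which the vectors in (a) are replaced by the unit vectors $e_{t(l,j)}$, and $R^l_{t,j}$ in (b) is replaced by $y^l_j$. For each $(t,i)$, the columns (a) provide $L-D-1$ distinct unit vectors at the positions $(\cdot,t,i)$. The $D+1$ columns (b) are linearly independent on the other $D+1$ positions. So this matrix has full rank $Lm$.

\emph{Passing to the limit.} The polynomial $1+\chi$ maps $\mathbb C$ onto $\mathbb C$. Hence, up to a non-zero factor, $(G^l_{t,j})_{t\le T}$ can be any vector with non-zero entries. Choose the numbers $\tau^l_{s,j}$ such that the rescaled columns (a) are close to $e_{t(l,j)}$. Then take $r^l=cy^l$ with $c$ large, so that $R^l_{t,j}/c$ is close to $y^l_j$. Full rank is an open condition and is unaffected by rescaling columns, which completes the proof.
\end{proof}

For example, a univariate Sigmoid generator with $D=80$ and $T=252$ has $L^*=118$ almost surely, for any number of Brownian motions. If $Td>D^2+2D+5$, part (i) and Lemma \ref{lem:affine} give $L^*=D+1$ for every definable activation function and every $w$. For such horizons, the reservoir and its noise do not increase the capacity at all.

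\begin{remark}
The training loss of \cite{BGW} need not reveal these limitations. It compares the expectations of $N$ continuous features of the path. By Carath\'eodory's theorem, every compactly supported law has the same expectations as some law on $N+1$ paths. If $D\ge N$, that law belongs to $\G_w$ by Lemma \ref{lem:affine}. For $N\le D<Td$, the minimal loss is thus zero for all compactly supported targets, including those that have positive distance from $\G$ by Corollary \ref{cor:threshold}.
\end{remark}

\section{Conditional generation of tick-valued time series}\label{sec:cond}

The conditional generator in \cite[Section 4]{BGW} produces $q$ future values by means of \eqref{eq:gen} with $T=q$. The observed past $\xi$ enters only through the law of $R_1$. We allow this law to depend on $\xi$ in an arbitrary measurable way, and we denote the generated conditional law by $\nu(\xi)$.

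\begin{corollary}
Let $\sigma$ satisfy Assumption \ref{ass:tame}, and fix $q\ge2$ and $d,D,n$ with $D<qd$. Suppose that the future path $Y\in\R^{qd}$ is integrable and has a density. Then, as $h\to0$,
\[
\E\,W_1\big(\nu(\xi),\Law([Y]_h\mid\xi)\big)\ \ge\ (qd-D-o(1))\,\frac h4 ,
\]
uniformly over all conditional generators and all conditioning variables $\xi$.
\end{corollary}

\begin{proof}
The parameters of \eqref{eq:gen} do not depend on $\xi$. Hence the mixture $\E\,\nu(\xi)$ is generated by the mixture of the initial laws and belongs to $\G$. By the joint convexity of $W_1$, the left-hand side is at least $W_1(\E\,\nu(\xi),\Law([Y]_h))$. The claim now follows from Theorem \ref{thm:tick}.
\end{proof}

In particular, neither a longer history nor a larger randomised signature of the past can compensate for a generator of dimension less than $qd$.

\begin{thebibliography}{99}

\bibitem{BT} B.~Bailey and M.~Telgarsky. Size-noise tradeoffs in generative networks. In \emph{Advances in Neural Information Processing Systems}, 2018.

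\bibitem{Berndt} T.~Berndt, E.~Farjallah, L.~Seute, R.~Saqur, B.~Walker and J.~St\"uhmer. Universal time series generation with neural controlled differential equations. arXiv:2605.28507, 2026.

\bibitem{BGW} F.~Biagini, L.~Gonon and N.~Walter. Universal randomised signatures for generative time series modelling. arXiv:2406.10214, 2024.

\bibitem{Cuchiero} C.~Cuchiero, L.~Gonon, L.~Grigoryeva, J.-P.~Ortega and J.~Teichmann. Discrete-time signatures and randomness in reservoir computing. arXiv:2010.14615, 2020.

\bibitem{vdD} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{vdDM} L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Mathematical Journal}, 84:497--540, 1996.

\bibitem{Gluckstad} M.~Gl\"uckstad, N.~Mu\c{c}a Cirone and J.~Teichmann. Signature reconstruction from randomized signatures. arXiv:2502.03163, 2025.

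\bibitem{Kidger} P.~Kidger, J.~Foster, X.~Li, H.~Oberhauser and T.~Lyons. Neural SDEs as infinite-dimensional GANs. In \emph{International Conference on Machine Learning}, 2021.

\bibitem{LP} A.~Lindquist and G.~Picci. \emph{Linear Stochastic Systems}. Springer, 2015.

\bibitem{MT} L.~Madden and C.~Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. \emph{SIAM Journal on Mathematics of Data Science}, 6, 2024.

\bibitem{MP} V.~Maiorov and A.~Pinkus. Lower bounds for approximation by MLP neural networks. \emph{Neurocomputing}, 25:81--91, 1999.

\bibitem{Park} S.~Park, C.~Yun, J.~Lee and J.~Shin. Minimum width for universal approximation. In \emph{International Conference on Learning Representations}, 2021.

\bibitem{Piatti} F.~Piatti, T.~Cass and W.~F.~Turner. Random controlled differential equations. arXiv:2512.23670, 2025.

\bibitem{Sontag} E.~D.~Sontag. Shattering all sets of $k$ points in ``general position'' requires $(k-1)/2$ parameters. \emph{Neural Computation}, 9:337--348, 1997.

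\bibitem{Stein} E.~M.~Stein. \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}. Princeton University Press, 1993.

\bibitem{Wilkie} A.~J.~Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{Journal of the American Mathematical Society}, 9:1051--1094, 1996.

\bibitem{YLW} Y.~Yang, Z.~Li and Y.~Wang. On the capacity of deep generative networks for approximating distributions. \emph{Neural Networks}, 145:144--154, 2022.

\bibitem{Yarotsky} D.~Yarotsky. Elementary superexpressive activations. In \emph{International Conference on Machine Learning}, 2021.

\bibitem{YC} Y.~Yomdin and G.~Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics 1834, Springer, 2004.

\end{thebibliography}

\end{document}
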